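# MINIMAX RATES FOR A SEMIPARAMETRIC MODEL OF MIXTURE WITH A SINGULAR GRAM MATRIX

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** A mixture of $M$ components with known concentrations is observed in $R<M$ groups of size $N$. The first $K$ components belong to a regular family with one real or one complex parameter, which ranges over a compact interval or disc. The other components are arbitrary. Let $r=R-M+K\ge1$. For almost all concentrations, the minimax error is shown to lie between the orders $N^{-1/(2\kappa_-)}$ and $N^{-1/(2\kappa_+)}$, where $\kappa_-=2\lfloor (K-1)/r\rfloor+1$ and $\kappa_+=\lfloor 2(K-1)/r\rfloor+1$. These integers differ by at most one. The first order is attained for special concentrations and the second on a set of positive measure. For a complex parameter, as in the Cauchy location-scale family, the second order is exact almost everywhere.

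*2020 Mathematics Subject Classification.* Primary 62G05, 62C20; Secondary 14P10, 62P25.

*Key words and phrases.* Mixture with varying concentrations, minimax rate, weighted power sums, Łojasiewicz inequality.

## 1. Introduction

Suppose that a poll is conducted in $R$ districts after an election with $M$ choices on the ballot. Respondents report a characteristic such as life satisfaction, but not their vote. The official returns give the share of each choice in each district. For $K$ of the electorates the distribution of the characteristic is known up to a parameter, and nothing is known about the other $M-K$.

This is the semiparametric model of Doronin [2], who constructs a $\sqrt N$-consistent adaptive estimator when the Gram matrix of the concentrations is non-singular. That condition requires at least as many districts as choices. We ask what accuracy remains when there are fewer.

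Eliminating the unknown components typically uses up $M-K$ districts and leaves $r=R-M+K$ signed mixtures of the parametric ones. Let each of these components have its own real or complex parameter in a common compact interval or disc, and let $1\le r<K$. Under the regularity conditions (a1) and (a2) below, we prove that for almost all concentrations the minimax error lies between the orders $N^{-1/(2\kappa_-)}$ and $N^{-1/(2\kappa_+)}$, where

$$\kappa_-=2\Big\lfloor\frac{K-1}{r}\Big\rfloor+1,\qquad \kappa_+=\Big\lfloor\frac{2(K-1)}{r}\Big\rfloor+1 .$$

Both orders are attained. In particular, one missing district already turns $N^{-1/2}$ into $N^{-1/6}$.

The two ends of this scale are known. The non-singular case $r=K$ is treated in [2], and for $K=1$ in [7]. For a single mixture of $K$ parametric components with unknown weights, Heinrich and Kahn [4] obtain the rate $N^{-1/(4K-2)}$ for the mixing distribution; see also Wu and Yang [10]. This is our exponent for $r=1$. Single mixtures with known weights are studied in [3, 8] for two normal components, in [6] from the point of view of solving moment equations, and in [11] for a related model with pairwise observations. To our knowledge, the rates for $1<r<K$ have not been found before.

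Our main tool is a new inequality for weighted power sums (Theorem 3.5). Its proof groups the parameters into a tree of nested clusters, an idea taken from [4]. The new step is a dimension count that passes up this tree without loss and so divides the exponent by $r$.

Section 2 fixes the model. The bounds are proved in Section 3 and illustrated in Section 4.

## 2. Notation and previous results

Let $\xi_{ij}$, $i=1,\dots,R$, $j=1,\dots,N$, be independent observations in a space $\mathfrak X$ with a σ-finite measure $\mu$, and let $\xi_{ij}$ have the distribution $\sum_{m=1}^M p_i^mF_m$. The known matrix $p=(p_i^m)\in\mathbb R^{R\times M}$, whose rows are probability vectors, is called the *design*. "Almost every design" refers to Lebesgue measure on the product of simplices.

The Gram matrix is $\Gamma=p^Tp/R$. The estimating equations of [2, 7] use the weights $p\Gamma^{+}e_k$, which isolate $F_k$ if $\det\Gamma\ne0$. If $R<M$, then for almost every design no $e_k$ lies in the row space of $p$, so no weights isolate a component.

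**Definition 2.1.** Write $p=(p'\ p'')$, where $p'$ has $K$ columns. The *number of contrasts* is $r:=\operatorname{rank}p-\operatorname{rank}p''$. A *contrast matrix* is a matrix $W=ap'\in\mathbb R^{r\times K}$ of rank $r$, where $a\in\mathbb R^{r\times R}$ and $ap''=0$. Its columns are denoted by $w_k$.

A contrast matrix exists and is unique up to an invertible left factor. We call a matrix *generic* if its entries are algebraically independent over $\mathbb Q$.

**Lemma 2.2.** *Let $R=M-K+r$ with $1\le r\le K$. Almost every design has $r$ contrasts and admits a generic contrast matrix.*

*Proof.* By Fubini's theorem, the rows of almost every $p$ can be multiplied by positive numbers to give a generic matrix $\left(\begin{smallmatrix}A_1&A_2\\A_3&A_4\end{smallmatrix}\right)$, with $A_4$ square of order $M-K$. Put

$$W:=A_1-A_2A_4^{-1}A_3. \tag{1}$$

This matrix is generic, since $A_1$ is a rational function of $W,A_2,A_3,A_4$. Hence it has rank $r$ and is a contrast matrix. □

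Let $\mathbb F=\mathbb R$ or $\mathbb C$, let $\mathfrak T\subset\mathbb F$ be open and convex, and let $f(x;t)$, $t\in\mathfrak T$, be positive probability densities with respect to $\mu$. We assume throughout:

**(a1)** There is a bounded measurable map $u$ from $\mathfrak X$ to a separable complex Hilbert space $\mathcal H$ such that $\Phi(t):=\int u(x)f(x;t)\,\mu(dx)$ is infinitely differentiable (holomorphic if $\mathbb F=\mathbb C$), and the vectors $\Phi^{(l)}(t)$, $l\ge0$, $t\in\mathfrak T$, are linearly independent.

**(a2)** For each $t_0\in\mathfrak T$ there is $\rho>0$ such that
$$f(x;t_0+\zeta)=f(x;t_0)+\operatorname{Re}\sum_{j\ge1}\psi_j(x)\zeta^j,\qquad \zeta\in\mathbb F,\ |\zeta|\le\rho,$$
and $\Psi:=\sum_{j\ge1}|\psi_j|\rho^j$ satisfies $\sup_{|\zeta|\le\rho}\int\Psi^2/f(\cdot\,;t_0+\zeta)\,d\mu<\infty$.

**Example 2.3.** Take $u(x)=(e^{\mathrm i\omega x})_{\omega\in[0,1]}\in L_2[0,1]$. For the family $\mathcal N(t,\sigma^2)$ with known $\sigma$, we have $\Phi(t)=e^{\mathrm i\omega t-\sigma^2\omega^2/2}$, which gives (a1). Cauchy's estimates give (a2).

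The Cauchy density with location $\operatorname{Re}t$ and scale $\operatorname{Im}t>0$ is $\pi^{-1}\operatorname{Im}(x-t)^{-1}$. Here $\Phi(t)=e^{\mathrm i\omega t}$, and $\Psi(x)=O((1+x^2)^{-1})$ for $\rho=\operatorname{Im}t_0/2$. Thus both conditions hold with $\mathbb F=\mathbb C$.

For $k\le K$, let $F_k$ have the density $f(\cdot\,;\vartheta_k)$. Here $\vartheta\in\Theta:=\Theta_1\times\dots\times\Theta_K$, and each $\Theta_k\subset\mathfrak T$ is a compact interval (a closed disc if $\mathbb F=\mathbb C$). Let $L$ be the largest number of these sets that share a point. We assume that some $L$ of them, say $\Theta_1,\dots,\Theta_L$, share an interior point $t_0$. The case described in the introduction is $L=K$.

Vectors carry the maximum norm $|\cdot|$. The minimax risk is

$$\mathcal R_N(p):=\inf_{\hat\vartheta}\ \sup_{\vartheta\in\Theta,\ F_{K+1},\dots,F_M}\mathsf E|\hat\vartheta-\vartheta| .$$

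Positive constants $c,C$ may depend on the design, the family and $\Theta$, but not on $N$.

## 3. Estimation with a singular Gram matrix

For $1\le r<L$ put

$$\kappa_-:=2\lfloor (L-1)/r\rfloor+1,\qquad\kappa_+:=\lfloor 2(L-1)/r\rfloor+1,$$

and for $r\ge L$ put $\kappa_-=\kappa_+:=1$.

Let $\hat u_N\in\mathcal H^R$ have the coordinates $N^{-1}\sum_ju(\xi_{ij})$. Whatever the unknown components are,

$$\mathsf E\,a\hat u_N=\sum_{k=1}^Kw_k\Phi(\vartheta_k),\qquad \mathsf E\|a\hat u_N-\mathsf E\,a\hat u_N\|^2\le C/N. \tag{2}$$

Our estimator $\hat\vartheta_N$ is a measurable minimizer of $\|a\hat u_N-\sum_kw_k\Phi(t_k)\|$ over $t\in\Theta$. Both its error and the lower bounds are governed by the power sums

$$S_j(y,z):=\sum_{k=1}^Kw_k\,(y_k^j-z_k^j)\in\mathbb C^r,\qquad y,z\in\mathbb C^K .$$

### 3.1. A lower bound for every design

We call $W$ *$s$-ambiguous* if $S_1(y,z)=\dots=S_s(y,z)=0$ for some $y\ne z$ in $\mathbb F^K$ with $y_k=z_k=0$ for $k>L$.

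**Lemma 3.1.** *If the contrast matrix is $s$-ambiguous, then $\mathcal R_N(p)\ge cN^{-1/(2s+2)}$.*

*Proof.* Let $\Pi$ project $\mathbb R^R$ orthogonally onto the complement of the column space of $p''$. The rows of $\Pi p'$ lie in the row space of $W$. Therefore $p'=AW+p''B$ for some real matrices $A$ and $B$.

By homogeneity we may assume $|y|,|z|\le\rho$. For small $\varepsilon>0$ put $\vartheta_k=t_0+\varepsilon z_k$ and $\vartheta_k'=t_0+\varepsilon y_k$ for $k\le L$, and fix $\vartheta_k=\vartheta'_k\in\Theta_k$ for $k>L$. Let $\Delta_k:=f(\cdot\,;\vartheta'_k)-f(\cdot\,;\vartheta_k)$. By (a2),

$$|\Delta|\le2\varepsilon\Psi,\qquad |W\Delta|=\Big|\operatorname{Re}\sum_{j>s}\psi_j\varepsilon^jS_j(y,z)\Big|\le C\varepsilon^{s+1}\Psi .$$

The integral of $\Psi$ is finite by (a2) and positive by (a1). Put $f_0:=\Psi/\int\Psi\,d\mu$. Under $\vartheta$, give every unknown component the density $f_0$. Under $\vartheta'$, give the $m$th of them the density $f_0-(B\Delta)_m$, which is a probability density for small $\varepsilon$.

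The two vectors of district densities differ by $p'\Delta-p''B\Delta=AW\Delta$. If a district gives no weight to the first $L$ components or to the unknown ones, its two densities coincide. Otherwise its density under $\vartheta$ is at least $cf_0$, or at least $cf(\cdot\,;\vartheta_k)$ for some $k\le L$. Thus the $\chi^2$-divergence for one observation is at most $C\varepsilon^{2s+2}$.

For $\varepsilon=cN^{-1/(2s+2)}$ with small $c$, the two laws of the sample are within total variation distance $1/2$. Le Cam's two-point argument [9] gives $\mathcal R_N\ge\varepsilon|y-z|/4$. □

If $r=0$, this construction makes the two laws equal, and consistent estimation is impossible.

**Theorem 3.2.** *Under* (a1) *and* (a2), *every design with $r\ge1$ contrasts satisfies $\mathcal R_N(p)\ge cN^{-1/(2\kappa_-)}$.*

*Proof.* We annihilate moments by an antipodal argument, as in the classical theorem of Hobby and Rice [5]. Put $q=\lfloor(L-1)/r\rfloor$. The map

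$$y\mapsto\Big(\sum_{k\le L}w_ky_k^{2l-1}\Big)_{l=1,\dots,q}$$

from the unit sphere of $\mathbb R^L$ to $\mathbb R^{rq}$ is continuous and odd. Since $rq\le L-1$, it has a zero $y$ by the Borsuk–Ulam theorem. The sums $S_j(y,-y)$ also vanish for all even $j$. Hence $W$ is $2q$-ambiguous, and Lemma 3.1 applies. □

### 3.2. Equal power sums

Write $\operatorname{td}(U\mid V)$ for the transcendence degree of $\mathbb Q(U,V)$ over $\mathbb Q(V)$, and $\operatorname{td}(U)$ if $V$ is empty. We repeatedly use the inequality

$$\operatorname{td}(U\mid V)\le\operatorname{td}(Z\mid V)+\operatorname{td}(U\mid Z,V).$$

For a non-zero $\tau\in\mathbb C^r$, let $[\tau]$ be $\tau$ divided by its first non-zero coordinate.

The next lemma limits the number of vanishing power sums. It also keeps track of the direction of the first non-vanishing one, which the induction in Section 3.3 will need.

**Lemma 3.3.** *Let $W\in\mathbb R^{r\times K}$ be generic, with any $r,K\ge1$, and let $y,z\in\mathbb C^K$, $y\ne z$. Then there is a least $n\ge1$ with $S_n:=S_n(y,z)\ne0$, and*

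$$\operatorname{td}(W\mid[S_n])\le(r+2)K-rn-1. \tag{3}$$

*Proof.* An index with $y_k=z_k$ adds at most $r$ to the left side of (3) and adds $r+2$ to the right side. So we may assume that $y_k\ne z_k$ for all $k$.

The mass of the measure $\sum_kw_k(\delta_{y_k}-\delta_{z_k})$ at $y_1$ is a non-trivial integer combination of columns, and hence is non-zero. This measure has at most $2K$ atoms and total mass zero. By the Vandermonde determinant, $n$ exists and $n\le2K-1$. This proves (3) for $r=1$. Let $r\ge2$.

*Counting linear conditions.* A common affine change of all $y_k,z_k$ preserves $n$ and $[S_n]$, so let $y_1=1$ and $z_1=0$. Then $D:=\operatorname{td}(y,z)\le2K-2$.

Put $\gamma_j:=(y_k^j-z_k^j)_{k\le K}$. Let $g$ be the rank of $\gamma_1,\dots,\gamma_{n-1}$, and let $h:=n-1-g$. The equations $W\gamma_j=0$, $j<n$, impose $rg$ independent linear conditions on $W$ over $\mathbb Q(y,z)$. Since $\operatorname{td}(W)=rK$, it follows that

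$$rg\le D. \tag{4}$$

The vector $\gamma_n$ is independent of the preceding ones because $W\gamma_n\ne0$. Prescribing the direction of $W\gamma_n$ therefore imposes $r-1$ further conditions, and

$$\operatorname{td}(W\mid[S_n])\le D+rK-rg-(r-1)=rK-rn+1+D+rh .$$

It remains to prove that $D+rh\le2K-2$. This is clear if $h=0$.

*Dependent conditions.* Let $h\ge1$. The polynomials $Q$ of degree less than $n$ with $Q(0)=0$ and $Q(y_k)=Q(z_k)$ for all $k$ form a space $\mathcal A$ of dimension $h$. Let $P\in\mathcal A$ be monic of the least degree $e$. Since $y_1\ne z_1$, we have $e\ge2$ and $g\ge1$.

As $P(0)=P(1)=0$, the coefficients of $P$ have transcendence degree at most $e-2$. Each $z_k$ is algebraic over these coefficients and $y_k$. Hence

$$D\le(e-2)+(K-1). \tag{5}$$

The space $\mathcal A$ is already defined by $g$ of the pairs $(y_k,z_k)$, and we may include the first pair among them. These pairs generate a field $\mathbb K_0$ of transcendence degree at most $2g-2$. Choose a basis of $\mathcal A$ consisting of monic polynomials over $\mathbb K_0$ of distinct degrees.

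Suppose that two of them have degrees $j$ and $j+1$. The corresponding polynomials $(Q(Y)-Q(Z))/(Y-Z)$ have the coprime leading forms $(Y^j-Z^j)/(Y-Z)$ and $(Y^{j+1}-Z^{j+1})/(Y-Z)$. They therefore have finitely many common zeros, all algebraic over $\mathbb K_0$. Every pair $(y_k,z_k)$ is a common zero, so $D\le2g-2$. This contradicts (4).

Thus no two of the $h$ degrees are consecutive, and $e+2(h-1)\le n-1=g+h$. In other words, $h\le g-(e-2)$. By (4) and (5),

$$D+rh\le D+rg-r(e-2)\le2D-2(e-2)\le2K-2.\qquad\square$$

### 3.3. Nearly equal power sums

Lemma 3.3 concerns exact equalities. A rate of convergence requires control of configurations whose points approach each other at many different speeds. We describe these by power series.

Let $W$ be generic and let $y_k,z_k\in\mathbb C[[\varepsilon]]$. Write $\operatorname{ord}$ for the order of vanishing at $\varepsilon=0$, taking the minimum over the coordinates of a vector. A *cluster* is a non-empty set $I$ of indices $k$ with $y_k\ne z_k$. Its *points* are the series $y_k,z_k$, $k\in I$, and $W_I:=(w_k)_{k\in I}$.

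Let $\alpha(I)$ be the least order of a difference of two points of $I$, and let $\beta(I):=\min_{k\in I}\operatorname{ord}(y_k-z_k)$. Thus $\alpha(I)\le\beta(I)$. Choose a point $v$ of $I$ as its centre and put

$$m_j(I):=\sum_{k\in I}w_k\big((y_k-v)^j-(z_k-v)^j\big),$$

$$\lambda(I,\alpha):=\min_{j\ge1}\big(\operatorname{ord}m_j(I)-j\alpha\big),\qquad\alpha=0,1,\dots,\alpha(I).$$

Some $m_j(I)$ is non-zero, by the Vandermonde argument above. So $\lambda(I,\alpha)$ is a non-negative integer.

Let $n(I)$ be the least $j$ attaining the minimum for $\alpha=\alpha(I)$, and let $\tau(I)\in\mathbb C^r$ be the first non-zero coefficient of the series $m_{n(I)}(I)$. Replacing $v$ by another point $v'$ adds $\sum_{l<j}\binom jl(v-v')^{j-l}m_l(I)$ to $m_j(I)$, and $\operatorname{ord}(v-v')\ge\alpha(I)$. Hence $\lambda$, $n$ and $\tau$ do not depend on the centre.

If $\alpha(I)<\beta(I)$, the equivalence relation $\operatorname{ord}(y_k-y_l)>\alpha(I)$ splits $I$ into $b\ge2$ clusters $I_1,\dots,I_b$ with $\alpha(I_i)>\alpha(I)$. We call them the *parts* of $I$.

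**Lemma 3.4.** *For generic $W$ and every cluster $I$ the following hold.*

(i) *If $\alpha(I)=\beta(I)$, then $\lambda(I,\alpha(I))=0$. Otherwise $\lambda(I,\alpha(I))=\min_i\lambda(I_i,\alpha(I))$.*

(ii) $\operatorname{td}(W_I\mid[\tau(I)])\le(r+2)|I|-rn(I)-1$.

(iii) $r(n(I)-1)\le2|I|-2$.

*Proof.* Statement (iii) follows from (ii), since $\operatorname{td}(W_I)=r|I|$ and $\operatorname{td}([\tau(I)])\le r-1$. We prove (i) and (ii) by induction on $|I|$. Write $\alpha=\alpha(I)$ and $n=n(I)$.

*The case $\alpha=\beta(I)$.* This includes $|I|=1$. Let $\bar y_k$ and $\bar z_k$ be the coefficients of $\varepsilon^\alpha$ in $y_k-v$ and $z_k-v$. Then $\bar y\ne\bar z$, and the coefficient of $\varepsilon^{j\alpha}$ in $m_j(I)$ is $\sum_{k\in I}w_k(\bar y_k^j-\bar z_k^j)$. Both claims follow from Lemma 3.3 applied to $W_I$.

*The case $\alpha<\beta(I)$: leading terms.* Let $v_i$ be the centre of $I_i$, and use $v_1$ as the centre of $I$. Let $\zeta_i$ be the coefficient of $\varepsilon^\alpha$ in $v_i-v_1$. The numbers $\zeta_i$ are distinct, and $\zeta_1=0$.

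Put $\lambda:=\min_i\lambda(I_i,\alpha)$, and let $\tau_{il}$ be the coefficient of $\varepsilon^{\lambda+l\alpha}$ in $m_l(I_i)$. These vectors are not all zero. In the decomposition

$$\operatorname{ord}m_l(I_i)-l\alpha=\big(\operatorname{ord}m_l(I_i)-l\alpha(I_i)\big)+l\big(\alpha(I_i)-\alpha\big),$$

the first term is smallest at $l=n(I_i)$ and the second increases strictly with $l$. Hence $\tau_{il}=0$ for $l>n(I_i)$. Let $n_i\le n(I_i)$ be the largest $l$ with $\tau_{il}\ne0$, or zero if there is none. Put $J:=\sum_in_i$.

By the binomial formula, $\operatorname{ord}m_j(I)\ge\lambda+j\alpha$, and the coefficient of $\varepsilon^{\lambda+j\alpha}$ in $m_j(I)$ is

$$T_j=\sum_{i=1}^b\sum_{l=1}^{n_i}\binom jl\zeta_i^{\,j-l}\tau_{il},$$

where terms with $l>j$ are zero. Since $\binom jl=\frac jl\binom{j-1}{l-1}$, the matrix of this system for $j=1,\dots,J$ is a confluent Vandermonde matrix with rescaled rows and columns. It is non-singular, so some $T_j$ with $j\le J$ is non-zero. This proves (i), and it shows that $n\le J$ and

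$$T_1=\dots=T_{n-1}=0,\qquad T_n=\tau(I). \tag{6}$$

*The dimension count.* Divide all $\tau_{il}$ by the first non-zero coordinate of $\tau(I)$, and call the resulting array $Z$. By (6), its $rJ$ entries satisfy $rn$ independent linear equations over $\mathbb Q(\zeta_2,\dots,\zeta_b,[\tau(I)])$. Therefore

$$\operatorname{td}(Z\mid[\tau(I)])\le b-1+r(J-n). \tag{7}$$

We claim that every part satisfies

$$\operatorname{td}(W_{I_i}\mid Z)\le(r+2)|I_i|-rn_i-1. \tag{8}$$

If $n_i=n(I_i)$, then $\tau_{in_i}=\tau(I_i)$. So $[\tau(I_i)]$ has its coordinates in $\mathbb Q(Z)$, and (8) follows from (ii) for $I_i$. If $n_i<n(I_i)$, then (iii) for $I_i$ gives $rn_i\le2|I_i|-2$, and the right side of (8) exceeds the trivial bound $r|I_i|$.

Adding (7) and the $b$ inequalities (8) gives (ii). □

**Theorem 3.5.** *Let $W\in\mathbb R^{r\times K}$ be generic. Let $\Theta\subset\mathbb C^K$ be a compact semialgebraic set, no point of which has more than $L$ equal coordinates. Then*

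$$\max_{1\le j<2K}|S_j(y,z)|\ge c\,|y-z|^{\kappa_+}\qquad\text{for all }y,z\in\Theta .$$

*Proof. Passing to a curve.* Suppose that the inequality fails for every $c$. Then the semialgebraic set

$$\Big\{(y,z,\eta)\in\Theta^2\times(0,1]:\ \max_{j<2K}|S_j(y,z)|<\eta|y-z|^{\kappa_+}\Big\}$$

has a limit point with $\eta=0$. The curve selection lemma [1, Proposition 8.1.13] states that every point in the closure of a semialgebraic set is the value at $\varepsilon=0$ of a real analytic curve lying in the set for small $\varepsilon>0$. We obtain vectors of power series $y\ne z$ with $y(0)\in\Theta$ and

$$\operatorname{ord}S_j(y,z)>\kappa_+\operatorname{ord}(y-z) \tag{9}$$

for $0\le j<2K$. The sequence $S_j$ obeys the linear recurrence with characteristic polynomial $\prod_k(X-y_k)(X-z_k)$, which is monic over $\mathbb C[[\varepsilon]]$. So (9) holds for all $j$.

*The order of a shrinking cluster.* If $\alpha(I)>0$, the numbers $y_k(0)$, $k\in I$, coincide, and so $|I|\le L$. It follows that

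$$n(I)\le\kappa_+\qquad\text{whenever }\alpha(I)>0. \tag{10}$$

For $r<L$ this is Lemma 3.4(iii). For $r\ge L$ the columns of $W_I$ are linearly independent. Then $\operatorname{ord}m_1(I)=\beta(I)$, while $\operatorname{ord}m_j(I)\ge\beta(I)+(j-1)\alpha(I)$, so that $n(I)=1$.

*Ascending the tree.* We show by induction on $|I|$ that

$$\lambda(I,\alpha)\le\kappa_+(\beta(I)-\alpha),\qquad0\le\alpha\le\alpha(I). \tag{11}$$

First let $\alpha=\alpha(I)$. If $\alpha(I)=\beta(I)$, both sides vanish by Lemma 3.4(i). Otherwise apply Lemma 3.4(i) and the induction hypothesis to a part with $\beta(I_i)=\beta(I)$.

For $\alpha<\alpha(I)$, taking $j=n(I)$ in the definition of $\lambda$ gives

$$\lambda(I,\alpha)\le\lambda(I,\alpha(I))+n(I)(\alpha(I)-\alpha),$$

and (10) completes the induction.

Now take $I=\{k:y_k\ne z_k\}$ and $\alpha=0$ in (11). Some $m_j(I)$ has order at most $\kappa_+\operatorname{ord}(y-z)$. But $m_j(I)$ is a linear combination of $S_1,\dots,S_j$ over $\mathbb C[[\varepsilon]]$, which contradicts (9). □

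### 3.4. The error of the estimator

**Theorem 3.6.** *Let* (a1) *hold, and let $R=M-K+r$ with $1\le r\le K$.*

(i) *For almost every design, uniformly in $\vartheta\in\Theta$ and $F_{K+1},\dots,F_M$,*
$$\mathsf E|\hat\vartheta_N-\vartheta|^{2\kappa_+}\le C/N .$$
*In particular, $\mathcal R_N(p)\le CN^{-1/(2\kappa_+)}$.*

(ii) *If $L=K$, there is a design with $R$ districts and $r$ contrasts for which the same bounds hold with $\kappa_-$ in place of $\kappa_+$.*

*Proof. From $\Phi$ to power sums.* We use Newton interpolation, as do the moment comparisons in [10]. Let $t_1,\dots,t_{2K}$ lie in the convex hull of $\bigcup_k\Theta_k$, and let $d_1,\dots,d_{2K}$ be real. Then

$$\sum_id_i\Phi(t_i)=\sum_{j=0}^{2K-1}b_j\,\Phi[t_1,\dots,t_{j+1}],\qquad b_j:=\sum_id_i\prod_{l\le j}(t_i-t_l).$$

The divided differences are continuous in the nodes. They span the same space as the $2K$ vectors $\Phi^{(l)}(t)$, where $t$ is a node and $l$ is less than its multiplicity. By (a1) they are linearly independent, and compactness gives $\|\sum_id_i\Phi(t_i)\|\ge c\max_j|b_j|$.

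The same expansion with $t^j$ in place of $\Phi(t)$ gives $|\sum_id_it_i^j|\le C\max_l|b_l|$ for $j<2K$. Applying both bounds to each row of $W$, we get

$$\max_{j<2K}|S_j(\hat\vartheta_N,\vartheta)|\le C\Big\|\sum_kw_k\big(\Phi(\hat\vartheta_{N,k})-\Phi(\vartheta_k)\big)\Big\|\le2C\|a\hat u_N-\mathsf E\,a\hat u_N\|. \tag{12}$$

The last step uses the definition of $\hat\vartheta_N$.

*Almost every design.* Changing the contrast matrix multiplies all $S_j$ by one invertible matrix. Thus (i) follows from Lemma 2.2, Theorem 3.5, (12) and (2).

*A special design.* Split the $K$ parametric components into $r$ non-empty blocks of size at most $\lceil K/r\rceil$. For $i\le r$, let district $i$ contain only block $i$, with concentrations proportional to algebraically independent positive numbers. Give each unknown component a district of its own.

Apply Theorem 3.5 to each block, with a matrix of one row. Each resulting exponent is at most $2\lceil K/r\rceil-1=\kappa_-$. Together with (12) and (2), this proves (ii). □

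### 3.5. Sharpness of the upper bound

**Theorem 3.7.** *Let* (a1) *and* (a2) *hold, and let $R=M-K+r$ with $1\le r\le K$. Then $\mathcal R_N(p)\ge cN^{-1/(2\kappa_+)}$ for all $p$ in a non-empty open set of designs. If $\mathbb F=\mathbb C$, this bound holds for almost every design.*

*Proof.* If $\kappa_+=\kappa_-$, use Theorem 3.2. Otherwise $s:=\kappa_+-1$ is odd, $s\ge3$, and $rs\le2L-2$. By Lemma 3.1 it suffices to find enough $s$-ambiguous matrices.

Call a real solution $(W,y,z)$ of $S_1=\dots=S_s=0$ *regular* if $y_1\ne z_1$ and the Jacobian in $(y,z)$ has full row rank. The rank condition says that the only vector polynomial $Q$ of degree less than $s$ with $w_k^TQ(y_k)=w_k^TQ(z_k)=0$ for all $k$ is $Q=0$.

Affine changes of the points preserve regular solutions and move the first pair freely. Hence we may fix $(y_1,z_1)=(1,0)$, and the Jacobian in the remaining pairs still has full row rank.

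*One row and $(s+3)/2$ pairs.* Take $y_k=k=-z_k$ and a non-zero solution $w$ of $\sum_kw_kk^{2l-1}=0$, $l=1,\dots,(s+1)/2$. All $w_k$ are non-zero, by the Vandermonde determinant. The solution is regular, since $Q$ would have $s+3$ roots.

*Two rows and $s+1$ pairs.* Choose distinct $\varphi_k\in(0,\pi)$ and put

$$y_k=\cos\Big(\varphi_k+\frac\pi s\Big),\quad z_k=\cos\Big(\varphi_k-\frac\pi s\Big),\quad w_k=\frac{(1,\cos\varphi_k)^T}{\sin\varphi_k\prod_{l\ne k}(\cos\varphi_k-\cos\varphi_l)} .$$

The values of the $j$th Chebyshev polynomial at $y_k$ and $z_k$ differ by $-2\sin(j\varphi_k)\sin(j\pi/s)$. For $j=s$ this is zero. For $1\le j<s$ it is $\sin\varphi_k$ times a polynomial in $\cos\varphi_k$ of degree at most $s-2$. A divided difference on $s+1$ nodes annihilates polynomials of degree at most $s-1$. Hence $S_1=\dots=S_s=0$.

If $Q=(Q_1,Q_2)^T$ is as in the rank condition, the trigonometric polynomial

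$$Q_1(\cos(\varphi+\pi/s))+\cos\varphi\;Q_2(\cos(\varphi+\pi/s))$$

has degree at most $s$ and the $2s+2$ zeros $\pm\varphi_k$. So it vanishes identically. The substitution $\varphi\mapsto-\varphi-2\pi/s$ preserves $\cos(\varphi+\pi/s)$ but changes $\cos\varphi$. Subtracting the two identities gives $Q_2=0$, and then $Q_1=0$. The solution is regular.

*Any number of rows.* Take $\lfloor r/2\rfloor$ copies of the two-row solution, and one copy of the one-row solution if $r$ is odd. Normalize the first pair of each to $(1,0)$. Stack their first columns into one column and arrange the other columns block-diagonally.

This gives a solution with $r$ rows and $1+\lceil rs/2\rceil\le L$ pairs. Its Jacobian in the pairs other than the first is block-diagonal and has rank $rs$. Complete the matrix to $W^0\in\mathbb R^{r\times K}$ by non-zero columns with $y_k=z_k=0$. The matrix $W^0$ has rank $r$, and by the implicit function theorem every real matrix near it is $s$-ambiguous.

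*From matrices to designs.* Ambiguity is preserved by invertible left factors. It is also preserved by changing the sign of a column, since we may exchange $y_k$ and $z_k$. As $W^0$ has no zero column, these operations can make its first row positive, and then all its entries positive.

Every positive matrix close to $\operatorname{Diag}(W^0,\mathbb I_{M-K})$ now has an $s$-ambiguous contrast matrix (1). Normalizing the rows gives an open set of designs.

Finally, let $\mathbb F=\mathbb C$. By Chevalley's theorem, the $s$-ambiguous complex matrices form a set defined by a Boolean combination of polynomial equations with rational coefficients. This set contains a real open set, and hence one generic matrix. It therefore contains all generic matrices, and Lemma 2.2 applies. □

**Corollary 3.8.** *Let* (a1) *and* (a2) *hold, and let $R=M-K+r$ with $1\le r\le K$. For almost every design,*

$$\mathcal R_N(p)\asymp N^{-1/(2\kappa_+)}$$

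*in each of the following cases: $\mathbb F=\mathbb C$; $L\le r$; or the remainder of $L-1$ modulo $r$ is less than $r/2$.*

*Proof.* In the last two cases $\kappa_-=\kappa_+$. Combine Theorems 3.2, 3.6 and 3.7. □

*Remark* 3.9. For almost every design, the rate $N^{-1/2}$ therefore survives exactly when at most $r$ of the parameters can coincide. If $L>r$, then $\kappa_-\ge3$, and no estimator is uniformly better than $N^{-1/6}$.

## 4. Examples

**Example 4.1.** Let $K=L=6$ and $M=7$. The table gives the number $\nu$ in the minimax rate $N^{-1/\nu}$.

| Number of districts $R$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Cauchy location-scale, almost every design | 22 | 12 | 8 | 6 | 6 | 2 |
| Normal means, almost every design | 22 | 10–12 | 6–8 | 6 | 6 | 2 |
| Either family, best design with $R-1$ contrasts | 22 | 10 | 6 | 6 | 6 | 2 |

The two ranges are bounds, and their upper ends are attained on sets of positive measure. For Cauchy components and three or four districts, the block design of Theorem 3.6(ii) has a strictly better rate than almost every other design.

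**Example 4.2.** Consider the model of [2, Example 2.4]: two normal components with a common *unknown* variance and one arbitrary component. Suppose that only two districts are polled. Let the means $\vartheta_1,\vartheta_2$ range over one compact interval, and let $\sigma$ range over a compact subset of $(0,\infty)$. We show that, for almost every design, the minimax rate for the means is $N^{-1/6}$.

The lower bound is Theorem 3.2 with $\sigma$ fixed. For the upper bound, scale the contrast to $(w,1-w)$, where $w\notin\{0,\frac12,1\}$ by Lemma 2.2. The contrast of the empirical characteristic functions estimates

$$\phi(\omega)=e^{-\sigma^2\omega^2/2}\big(we^{\mathrm i\omega\vartheta_1}+(1-w)e^{\mathrm i\omega\vartheta_2}\big)$$

with mean square error $O(1/N)$. Fix a small $\omega>0$, so that $\phi$ stays close to $1$ on $[0,2\omega]$ for all parameter values. Put $d=\vartheta_1-\vartheta_2$ and $A(x)=\arg(1-w+we^{\mathrm ix})$. Then

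$$\arg\phi(\omega)=\omega\vartheta_2+A(\omega d),\qquad\arg\phi(2\omega)-2\arg\phi(\omega)=G(\omega d),$$

where $G(x)=A(2x)-2A(x)=-w(1-w)(1-2w)x^3+O(x^5)$.

Near zero, $G'$ does not change sign and $|G'(x)|\ge cx^2$. Hence $|G(x)-G(x')|\ge c|x-x'|^3$. A minimum distance fit to $\phi(\omega)$ and $\phi(2\omega)$ therefore estimates $d$, and then both means, with expected error $O(N^{-1/6})$. For a single unbalanced mixture of two normal laws, this rate was obtained up to logarithms in [3]; see also [8].

## 5. Concluding remarks

For the one-parameter families considered here, a shortage of districts does not destroy consistency for almost every design, provided that one contrast remains. With $r<K$ contrasts and a common parameter range, accuracy $\delta$ requires about $\delta^{-\nu}$ observations, where $\nu$ differs from $4(K-1)/r$ by at most $2$. The arbitrary components affect this order only through the districts needed to eliminate them.

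Two questions are not settled. For a real parameter with $\kappa_+=\kappa_-+1$, we have not determined whether the slower rate holds for almost every design or only on part of the set of designs. For $K\ge3$ normal components with a common unknown variance, our lower bounds remain valid, but Theorem 3.6 does not apply.
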